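# Short Discussions for Strong Admissibility: Approximating Pebble Games in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly admissible interpretation of an abstract dialectical framework (ADF) justifies a grounded verdict by an acyclic graph of claims. We study how quickly such a justification can convince an opponent who concedes or doubts claims one at a time. On a given justification this is the pebble game of Dymond and Tompa, whose optimal length $k$ is PSPACE-hard to compute. We give a deterministic polynomial-time algorithm that turns any given justification with $n$ claims into a winning strategy of $O(k^3\log^3 n)$ moves. As a consequence, the reversible pebbling number of a rooted acyclic graph can be approximated within a factor $O(n^{2/3}\log n)$, and its black and black-white pebbling numbers within $O(n^{5/6}\log n)$. Further, we show that the justification has to be given. Unless P = NP, no polynomial-time algorithm selects a justification whose discussion length is bounded by a polynomial in that of the best one.

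## 1 Introduction

Formal argumentation aims both to evaluate arguments and to explain the outcome. Its basic formalism is Dung's abstract argumentation frameworks (AFs) [9]. Abstract dialectical frameworks (ADFs) [2] generalize them by giving each argument a propositional acceptance condition.

Under grounded semantics, explanations come from *strong admissibility*. This notion was introduced for AFs by Baroni and Giacomin [1], and for ADFs by Keshavarzi Zafarghandi, Verbrugge and Verheij [16]. The latter authors prove that the strongly admissible interpretations form a lattice whose top is the grounded interpretation. They close by asking how these interpretations relate to their discussion game [15], and whether that game gives the shortest discussion or explanation of a verdict.

Later work measured an explanation by the number of arguments in it. Minimizing this number is intractable [3, 10, 17], even within a constant factor [10], and the efficient algorithms of [4] come without an approximation guarantee. However, a discussion can be exponentially shorter than the explanation behind it, because a conceded claim needs no further defence. This leaves the question of how to find a short discussion.

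We study this question for the following protocol. The proponent puts forward claims, and the opponent concedes or doubts each of them. The opponent loses when he doubts a claim and has conceded all its premises. These are not the specific moves of [15], and we make no assertion about that game. On a fixed justification, our protocol is the game of Raz and McKenzie [19]. Chan [5] proved that it has the same value as the game of Dymond and Tompa [11] and as reversible pebbling, and that computing this value is PSPACE-hard.

Finding a short discussion is thus an old problem about pebbling. Computing the black pebbling number is also PSPACE-hard [12]. Both numbers remain hard up to any additive constant [6], and the black one up to an additive $n^{1/3-\varepsilon}$ [8]. On the positive side, there are universal $O(n/\log n)$ bounds for graphs of bounded degree [11, 14]. There are also polylogarithmic approximations for the one-shot games, which forbid pebbling a vertex twice (see [22]). For the unrestricted games we know of no earlier polynomial-time algorithm with ratio $n^{1-\varepsilon}$, or with a guarantee polynomial in the optimum and $\log n$.

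We prove three results.

1. Given a justification with $n$ claims and shortest discussion length $k$, a strategy of $O(k^3\log^3 n)$ moves can be computed in polynomial time (Theorem 1). There is no restriction on the acceptance conditions or on the number of premises. Since $k\ge\log_2 n$, the bound is polynomial in $k$ alone.
2. The reversible, black and black-white pebbling numbers can be computed in polynomial time up to a polynomial in the optimum and $\log n$ (Theorem 2).
3. If the justification is not given, it is NP-hard to distinguish discussion length at most $k$ from length above $k^e$, for every constant $e$ (Theorem 3).

Section 2 recalls the background. Section 3 defines discussions and proves the three theorems. Section 4 concludes with open questions.

## 2 Formal Preliminaries

### 2.1 Abstract Dialectical Frameworks

An ADF $D=(A,L,C)$ consists of a finite set $A$ of arguments, links $L\subseteq A\times A$, and a formula $\varphi_a$ over the parents of each argument $a$. An interpretation is a map $v:A\to\{\mathbf t,\mathbf f,\mathbf u\}$. The formula $\varphi_a^v$ results from substituting the values $\mathbf t$ and $\mathbf f$ of $v$ into $\varphi_a$.

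The interpretation $\Gamma_D(v)$ maps $a$ to $\mathbf t$ if $\varphi_a^v$ is a tautology, to $\mathbf f$ if it is unsatisfiable, and to $\mathbf u$ otherwise. The *grounded interpretation* is the least fixed point of $\Gamma_D$ in the information order.

A *claim* is a literal $a$ or $\neg a$, and we identify an interpretation with the set of claims that it makes. A *support* of $a$ is an interpretation $P$, deciding only parents of $a$, for which $\varphi_a^P$ is a tautology. A support of $\neg a$ is defined likewise, with $\varphi_a^P$ unsatisfiable.

**Definition 1.** An interpretation is *strongly admissible* if its claims can be ordered so that each has a support among the earlier ones.

This is the recursive definition of [16] in another form. The recursion there gives each claim a finite tree of supports, and we can order claims by the least height of such a tree. Conversely, following an ordering never revisits a claim.

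**Definition 2.** A *justification* $J$ of a claim $\gamma$ consists of a strongly admissible interpretation $v\ni\gamma$ and a support $J(\delta)\subseteq v$ for each $\delta\in v$. The members of $J(\delta)$ are the *premises* of $\delta$. The graph with an edge from each claim to each of its premises must be acyclic, with every claim reachable from the *root* $\gamma$.

A claim has a justification exactly when it belongs to the grounded interpretation [16]. We identify $J$ with its graph. Every rooted acyclic graph arises in this way: take the conjunction of the premises of each vertex as its acceptance condition.

### 2.2 Pebble Games

A *pebbling* of a rooted acyclic graph $J$ starts with no pebbles and ends with just a black pebble on the root. A vertex holds at most one pebble.

- In the *black* game, a pebble may be placed on a vertex whose premises are all pebbled, and may be removed at any time.
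- In the *reversible* game, removal also requires all premises to be pebbled.
- The *black-white* game extends the black game. A white pebble may be placed anywhere, and may be removed when all premises of its vertex are pebbled.

The least numbers of simultaneous pebbles that suffice are denoted by $\mathrm{peb}(J)$, $\mathrm{rev}(J)$ and $\mathrm{bw}(J)$. If $J$ has $n$ vertices, then $\mathrm{bw}(J)\le\mathrm{peb}(J)\le\mathrm{rev}(J)\le n$.

## 3 Discussions for Strongly Admissible Interpretations

**Definition 3.** A position in a *discussion* of $\gamma$ consists of a set $X$ of conceded claims and a set $Z$ of doubted claims. Initially $X=\emptyset$ and $Z=\{\gamma\}$. In one move the proponent puts forward an unanswered claim, and the opponent adds it to $X$ or to $Z$.

- In the discussion *on a justification $J$*, only claims of $J$ are used. The proponent has won when $J(\delta)\subseteq X$ for some $\delta\in Z$.
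- In the *free* discussion, all claims of $D$ may be used. She has won when some $\delta\in Z$ has a support contained in $X$.

We write $\mathrm{len}(J)$ and $\mathrm{len}(D,\gamma)$ for the least numbers of moves within which she can force a win.

If $J$ justifies $\gamma$ with $n$ claims, then $\mathrm{len}(D,\gamma)\le\mathrm{len}(J)<n$, since she can put forward every claim. If $\gamma$ is not in the grounded interpretation, an opponent who concedes exactly the grounded claims never loses. Thus the free discussion is sound and complete for grounded semantics.

**Example 1.** Let $\varphi_{a_1}=\top$ and $\varphi_{a_{i+1}}=a_i$. The only justification of $a_n$ has $n$ claims. By binary search, the proponent wins in $\lceil\log_2 n\rceil$ moves.

Until Section 3.4, fix a justification $J$ with $n\ge2$ claims. We number them $1,\dots,n$ so that the root is $1$ and **every edge leads to a larger number**. Let $\Delta$ be the largest number of premises of a claim, and let $\beta=\lfloor\log_2 n\rfloor+2$.

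**Lemma 1.** $\mathrm{len}(J)\ge\max(\Delta,\log_2 n)$.

*Proof.* For a vertex $u$, fix a path from $1$ to $u$, and let the opponent doubt exactly the vertices on it. The proponent can win only at $u$, after putting forward all its premises. Hence she needs $\Delta$ moves for some $u$. Moreover, her binary strategy tree has at least $n$ leaves. ∎

### 3.1 Routes Through a Justification

The opponent survives as long as he has an unconceded path ahead of him, much as in Cook's argument for pyramids [7]. When this path is threatened, he must switch to another. He therefore needs many nearly disjoint alternatives, and a connection to them that earlier concessions have not blocked.

We confine each connection to an interval of the numbering. If the intervals along a path overlap little, each concession blocks few of them. The following rounding keeps the overlap small, and also lets us describe the relevant paths by a flow network.

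For integers $1\le a<h\le n$, the *peak* of the interval $(a,h]$ is its element with the largest 2-adic valuation. It is unique, because between two integers of equal valuation lies one of larger valuation. For a vertex $u$, let $M(u)$ contain, for each $s\in\{0,\dots,\beta-2\}$, the least multiple of $2^s$ that is greater than $u$.

**Lemma 2.**

1. The peak of $(a,h]$ belongs to $M(a)$. If $m\in M(u)$ and $u<w<m$, then $m\in M(w)$.
2. Let $(a_1,h_1],(a_2,h_2],\dots$ have peaks $d_1,d_2,\dots$, and suppose that $d_i\le a_{i+1}$ for all $i$. Then each integer lies in at most $\beta$ of these intervals.

*Proof.* If the peak has valuation $s$, it is the only multiple of $2^s$ in $(a,h]$, so it belongs to $M(a)$. The second assertion of item 1 is immediate from the definition.

For item 2, consider the intervals that contain an integer $x$. At most one has $x<d_i$, since the intervals $(a_i,d_i]$ are disjoint. If $i<i'$ index two of the others, then $a_i<d_i<d_{i'}\le x\le h_i$. Thus $d_{i'}$ has smaller valuation than $d_i$. There are only $\beta-1$ possible valuations. ∎

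Fix an integer $k$ with $\Delta\le k<n$, and put

$$r=k(\beta+1)+1,\qquad K=k\beta r.$$

For each *rank* $j=1,\dots,r$ and each vertex $a$, we define a *horizon* $h_j(a)$ and a *deadline* $d_j(a)$. Definitions 4 and 5 form a single recursion: the deadlines of ranks up to $j$ determine a network, which determines the horizons and deadlines of rank $j+1$.

**Definition 4.** A *$0$-route* from $a$ is the path consisting of $a$ alone. For $j\ge1$, a *$j$-route* from $a$ is a path from $a$ to some vertex $b\ge d_j(a)$, followed by a $(j-1)$-route from $b$. There is none if $d_j(a)=\infty$.

The network $\mathcal N_j$ has the following *copies* of each vertex $u$:

- a terminal $(u,0)$;
- a node $(u,i,m)$ for each $1\le i\le j$ and $m\in M(u)\cup\{0\}$.

Here $m$ records a pending deadline, and $m=0$ means that it has been reached. The *entries* are $e_0(u)=(u,0)$ and, when $d_i(u)$ is finite, $e_i(u)=(u,i,d_i(u))$. The arcs are as follows.

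- For each edge $u\to w$ of $J$, the node $(u,i,m)$ has an arc to $(w,i,m)$ if $w<m$, and to $(w,i,0)$ otherwise.
- The node $(u,i,0)$ has an arc to $e_{i-1}(u)$, if that entry exists.

For a vertex set $S$, let $\mathrm{flow}_j(S)$ be the largest number of node-disjoint paths in $\mathcal N_j$ from the entries $e_j(u)$, $u\in S$, to the terminals.

**Definition 5.** Let $R(a,t)$ be the set of vertices $b\le t$ that are reachable from $a$ in $J$, where $a$ counts as reachable from itself. Define $h_{j+1}(a)$ as the least $t\in[a,n]$ such that

$$\mathrm{flow}_j(R(a,t))>K,$$

and $d_{j+1}(a)$ as the peak of $(a,h_{j+1}(a)]$. If there is no such $t$, both are $\infty$.

Since $\mathrm{flow}_j(\{a\})\le1\le K$, we have $h_{j+1}(a)>a$, so the peak is defined. By Lemma 2(1), all nodes used in Definition 4 exist. By construction, the $j$-routes from $u$ are exactly the projections to $J$ of the paths from $e_j(u)$ to terminals.

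**Lemma 3.** Let $1\le j\le r$ and let $a$ be a vertex.

1. There is a set $Y_j(a)$ of at most $K$ vertices that meets every $(j-1)$-route whose first vertex is reachable from $a$ and smaller than $h_j(a)$.
2. If $h_j(a)$ is finite, then every set of at most $k$ vertices is avoided by some $(j-1)$-route that begins in $R(a,h_j(a))$.

All horizons, deadlines and sets $Y_j(a)$ can be computed in polynomial time.

*Proof.* The set $S$ of first vertices in item 1 has $\mathrm{flow}_{j-1}(S)\le K$, by the definition of $h_j(a)$. By Menger's theorem, at most $K$ nodes meet all paths from its entries to the terminals. Let $Y_j(a)$ be their projection to $J$.

Each vertex has at most $(j-1)\beta+1\le r\beta$ copies in $\mathcal N_{j-1}$. Hence $k$ vertices have at most $K$ copies, which cannot meet $K+1$ disjoint paths. This proves item 2.

The computation takes $O(rn^2)$ maximum flows in networks with $O(nr\beta)$ nodes, and $r=O(n\log n)$. ∎

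### 3.2 A Short Discussion Can Be Computed in Polynomial Time

The next two lemmas show that everything depends on whether there is an $r$-route from the root.

**Lemma 4.** If there is an $r$-route from $1$, then $\mathrm{len}(J)>k$.

*Proof.* The opponent maintains a path $W$ from $1$ to a current vertex $a$, and a $j$-route $Q$ from $a$ with $j\ge1$. He ensures that $Z\subseteq W$ and that both $W$ and $Q$ avoid $X$. The route $Q$ has at least one edge, so every vertex of $W$ has a premise outside $X$. Thus he has not lost while these conditions hold. Initially $W$ is the root alone and $j=r$.

Suppose that the proponent puts forward $y$ in one of her first $k$ moves. The opponent does the following.

1. *Skip.* While $(a,h_j(a)]$ meets $X$, he extends $W$ along $Q$ to the vertex $b\ge d_j(a)$ at which its $(j-1)$-route begins. He keeps that route as $Q$ and replaces $(a,j)$ by $(b,j-1)$.
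2. *Switch.* Now $[a,h_j(a)]$ is disjoint from $X$. By Lemma 3(2), some $(j-1)$-route $Q'$ from a vertex $b\in R(a,h_j(a))$ avoids $X\cup\{y\}$. Every path from $a$ to $b$ stays in $[a,h_j(a)]$ and therefore avoids $X$. He extends $W$ by such a path and replaces $(a,j,Q)$ by $(b,j-1,Q')$.
3. *Answer.* He doubts $y$ if $y\in W$, and concedes it otherwise.

Afterwards $Z\subseteq W$, and $W$ and $Q$ still avoid $X$. The horizons used are finite whenever $j\ge1$, because a $j$-route from $a$ exists. It remains to show that the rank stays positive.

List the intervals skipped so far in the whole discussion, in order. Each skip takes the current vertex at least to the peak of the skipped interval, and the current vertex never decreases. So Lemma 2(2) applies to the list. Each listed interval contains one of the at most $k$ conceded vertices. Hence there are at most $k\beta$ skips in total. There are at most $k$ switches, so at all times $j\ge r-k\beta-k=1$. ∎

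**Lemma 5.** If there is no $r$-route from $1$, then the proponent wins within $r(K+\Delta)$ moves. Each move is computable in polynomial time.

*Proof.* She plays rounds $j=r,r-1,\dots,1$. At the start of round $j$ she holds a doubted vertex $a$ with the following property:

$$\text{every } j\text{-route from } a \text{ meets } X. \tag{$I_j$}$$

Initially this holds vacuously for $a=1$. A round has two steps.

1. She puts forward all unanswered vertices of $Y=Y_j(a)$. Let $X_1$ be the resulting set of concessions. Let $b$ be the largest doubted vertex that is reachable from $a$ by a path avoiding $X_1$. It exists, since $a$ qualifies.
2. She puts forward all unanswered premises of $b$. If every premise is conceded, she has won. Otherwise she chooses a doubted premise $a'$. Let $X_2\supseteq X_1$ be the resulting set of concessions.

We show that $a'$ satisfies $(I_{j-1})$. Note that there is a path $P$ from $a$ through $b$ to $a'$ that avoids $X_1$. Suppose that some $(j-1)$-route $Q$ from $a'$ avoids $X_2$.

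First, $Q$ avoids $Y$. Indeed, a vertex of $Q\cap Y$ was answered by the end of step 1 and was not conceded, so it was doubted at that time. It is larger than $b$, and it is reachable from $a$ along $P$ and $Q$, which avoid $X_1$. This contradicts the choice of $b$.

By Lemma 3(1), it follows that $a'\ge h_j(a)\ge d_j(a)$. Then $P$ followed by $Q$ is a $j$-route from $a$ that avoids $X_1$, contrary to $(I_j)$. This proves $(I_{j-1})$.

No doubted vertex satisfies $(I_0)$, since the vertex is itself a $0$-route outside $X$. So she wins by the end of round $1$. Each round takes at most $K+\Delta$ moves. ∎

**Theorem 1.** There is a deterministic polynomial-time algorithm that, given a justification $J$ with $n\ge2$ claims, computes an integer $k$ such that

$$k\ \le\ \mathrm{len}(J)\ \le\ 6k^3(\lfloor\log_2 n\rfloor+2)^3.$$

It also computes a strategy for the proponent that meets the upper bound and takes polynomial time per move.

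*Proof.* For $k=\Delta,\Delta+1,\dots$, build $\mathcal N_r$ and test by reachability whether there is an $r$-route from $1$. Stop at the first $k$ for which there is none. By Lemmas 1 and 4, this happens for some $k\le\mathrm{len}(J)<n$.

Use the strategy of Lemma 5. Since $r\le2k\beta$, $K\le2k^2\beta^2$ and $\Delta\le k$, it takes at most $6k^3\beta^3$ moves. ∎

### 3.3 Pebbling Numbers Can Be Approximated

We use Chan's theorem [5] that the Raz–McKenzie game and reversible pebbling have the same value. With our way of counting moves, it gives $\mathrm{rev}(J)=\mathrm{len}(J)\pm O(1)$. The next lemma adapts standard simulations (compare [5, 20]).

**Lemma 6.**

1. A winning strategy of $T$ moves yields a black pebbling with at most $T+1$ pebbles. If the strategy takes polynomial time per move, so does the pebbling.
2. If $p=\mathrm{bw}(J)$, then $\mathrm{len}(J)\le p\lceil p\log_2(2n+1)\rceil$.

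*Proof.* For item 1 we define a recursive procedure on the positions $(X,Z)$ of the strategy. It starts with exactly $X$ pebbled, and ends with exactly $X\cup\{u\}$ pebbled for some $u\in Z$.

At a won position, it pebbles a doubted vertex whose premises lie in $X$. Otherwise, let $y$ be the strategy's next claim, and run the procedure on $(X,Z\cup\{y\})$. If this pebbles a vertex of $Z$, stop. If it pebbles $y$, run the procedure on $(X\cup\{y\},Z)$ and then remove the pebble from $y$.

Every position has $|X|\le T$, so at most $T+1$ pebbles are used. The recursion has depth at most $T$, which bounds the work between consecutive pebble moves.

For item 2, take a black-white pebbling with $p$ pebbles and no repeated configuration. It has at most $(2n+1)^p$ configurations. Once all pebbled vertices of a configuration have been answered, call it *bad* if some of them are doubted and the largest of these carries a black pebble. The first configuration is not bad and the last is. By binary search, the proponent finds a step from a configuration that is not bad to a bad one within the stated number of moves.

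This step either places a black pebble on a vertex $u$ that becomes the largest doubted pebbled vertex, or removes a white pebble from the vertex $u$ that was the largest. In both cases the premises of $u$ are pebbled and larger than $u$. They are therefore conceded, and she has won. ∎

**Theorem 2.** Given a rooted acyclic graph $J$ with $n\ge2$ vertices, one can compute in deterministic polynomial time numbers $U$ and $U'$ such that

$$\mathrm{rev}(J)\le U=O(\mathrm{rev}(J)^3\log^3 n),$$

$$\mathrm{bw}(J)\le\mathrm{peb}(J)\le U'=O(\mathrm{bw}(J)^6\log^6 n).$$

Moreover, $U$ approximates $\mathrm{rev}(J)$ within a factor $O(n^{2/3}\log n)$, and $U'$ approximates both $\mathrm{peb}(J)$ and $\mathrm{bw}(J)$ within $O(n^{5/6}\log n)$. A black pebbling with at most $U'$ pebbles, possibly of exponential length, can be generated in polynomial time per move.

*Proof.* Combine Theorem 1 with Chan's theorem to obtain $U$, and with Lemma 6 to obtain $U'$ and the pebbling. Replace either number by $n$ if it is larger, using the trivial pebbling in that case. The ratios follow from

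$$\min(p^2\log^3 n,\ n/p)\le n^{2/3}\log n,\qquad \min(p^5\log^6 n,\ n/p)\le n^{5/6}\log n.\qquad∎$$

### 3.4 Choosing the Justification Is Hard

We now show that Theorem 1 has no analogue when the supports must also be chosen, unless P = NP. We first construct a circuit. The construction borrows Marx's idea of hashing a sparse input so that a monotone circuit can simulate negation [18], and Umans's idea of creating gaps with unbalanced expanding graphs [21].

We need the theorem of Guruswami, Umans and Vadhan [13], with $\alpha=1$ and $\varepsilon=1/2$. For every $\ell$ and $2\le\kappa\le2^\ell$, it gives a bipartite graph with $2^\ell$ left vertices, left degree $\delta=O(\ell^4)$ and at most $\delta^2\kappa^2$ right vertices. Any $\kappa$ left vertices have at least $\delta\kappa/2$ neighbours, and the neighbours of a left vertex are computable in time polynomial in $\ell$.

Below, we identify a circuit input with its set of true variables.

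**Lemma 7.** There is an integer $c_0$ with the following property for every fixed integer $c\ge1$. Let $\psi$ be a CNF with $N$ variables and between $1$ and $N$ clauses, where $N$ is sufficiently large. In polynomial time one can construct a circuit $G$ of binary AND and OR gates, without constants and of depth at most $N^{c_0}$, such that:

- if $\psi$ is satisfiable, $G$ accepts a set of size at most $N^{c_0}$;
- otherwise, $G$ rejects every set of size at most $T=N^c$.

*Proof.* Apply the cited theorem with $\ell=N+1$ and $\kappa=2T+1$. Regard the binary strings of lengths $1,\dots,N$ as distinct left vertices, and the right vertices as variables. Let $E(s)$ be the neighbourhood of a string $s$. If $|S|\le T$, then at most $2T$ strings satisfy $E(s)\subseteq S$.

*Tests.* The *code* of $s$ is the bit sequence $(s_1,\neg s_1,s_2,\neg s_2,\dots)$. For each length there is a monotone test that, given the code of $s$ and the input $S$, decides whether $E(s)\subseteq S$. It computes the codes of the addresses of the neighbours, using De Morgan's laws. For each address it takes the OR, over all variables $z$, of "$z\in S$ and the address is $z$". It then takes the AND of the results. Its depth is bounded by a polynomial in $N$ that does not depend on $c$.

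*Registers.* For a prime $p$, build a circuit $G_p$ with a register $(i,\rho)$ of $2i$ wires for every $1\le i\le N$ and $\rho\in\mathbb Z_p$.

- The registers $(1,0)$ and $(1,1)$ receive the codes of the strings $0$ and $1$.
- For $i<N$ and each bit $b$, register $(i,\rho)$ sends its content to $(i+1,2\rho+b)$ with two wires appended. These are the code of $b$, conjoined with the OR of the content. Thus a register of zeros sends only zeros.
- A register forms the bitwise OR of everything it receives and applies the test to the result. Its content is that result with each wire conjoined with the outcome of the test.

The output of $G_p$ is the OR over $\rho$ of $\psi$, with its literals read from register $(N,\rho)$. Let $G'$ be the AND of the circuits $G_p$ over the first $N(4T+2)^2$ primes.

*Satisfiable case.* Let $s$ satisfy $\psi$, and let $S$ be the union of the neighbourhoods of its nonempty prefixes. Then $|S|=O(N^5)$. By induction and monotonicity, the code of each prefix is bitwise below the content of the register indexed by its length and its binary value modulo $p$. Hence every $G_p$ accepts $S$.

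*Unsatisfiable case.* Let $|S|\le T$. Call a string a *candidate* if it has length one, or extends by one bit a string $s$ with $E(s)\subseteq S$. There are at most $4T+2$ candidates. Two distinct candidates of equal length are congruent modulo fewer than $N$ primes. So one of our primes $p$ separates all such pairs.

For this $p$, induction on $i$ shows that each register receives, apart from zeros, the code of at most one candidate $s$. It retains that code only if $E(s)\subseteq S$. Every final register therefore holds zeros or the code of an assignment. Thus $G_p$, and with it $G'$, rejects $S$.

Finally, let $G$ be the OR of $G'$ and the AND of $T+1$ new variables. Both cases are preserved. The circuit rejects the empty set and accepts the full set, so its constants can be eliminated. With balanced trees for large gates, its size is polynomial. For large $N$, its depth is at most $N^{c_0}$ with $c_0\ge6$ independent of $c$. ∎

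**Theorem 3.** For every integer $e\ge1$ it is NP-hard, given an ADF $D$, a claim $\gamma$ and a number $k$, to distinguish the following cases:

- $\gamma$ has a justification $J$ with $\mathrm{len}(J)\le k$;
- $\mathrm{len}(D,\gamma)>k^e$.

This holds even if $D$ is acyclic and every acceptance condition is $\top$ or a conjunction or disjunction of two arguments.

*Proof.* We reduce from satisfiability, padding $\psi$ with unused variables as needed. Take $G$ from Lemma 7 with $c=e(c_0+1)$, and put $k=N^{c_0+1}$, so that $T=k^e$. Let $o$ be the output gate of $G$.

The ADF has $H=2T+2$ layers. Layer $i$ contains an argument $z_i$ for each variable $z$ of $G$, and an argument $g_i$ for each gate $g$. The condition of $g_i$ is the operation of $g$, applied within layer $i$. Further,

$$\varphi_{z_1}=\top,\qquad \varphi_{z_{i+1}}=z_i\wedge o_i .$$

Let $\gamma=o_H$. The grounded interpretation accepts every argument.

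*Suppose that $\psi$ is satisfiable.* Choose an inclusion-minimal set $S$ accepted by $G$ with $|S|\le N^{c_0}$. For each OR gate that is true on $S$, choose one true child, the same in every layer. The claims reachable from $\gamma$ under these choices form a justification. By minimality, its variable copies in layer $i$ are exactly $B_i=\{z_i:z\in S\}$.

If $B_i$ is conceded and $o_i$ is doubted, the proponent wins within $2N^{c_0}$ moves by following doubted premises through layer $i$. She first puts forward $B_H$. If all of it is conceded, she wins in this way.

Otherwise, with $B_0=\emptyset$, binary search gives an $i$ such that $B_i$ is conceded and some $z_{i+1}\in B_{i+1}$ is doubted. If $i=0$, she has won. If $i>0$, she puts forward $o_i$. A concession loses at once, and a doubt leads to the situation above. The total is $O(N^{c_0}\log H)$ moves, which is at most $k$ for large $N$.

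*Suppose that $\psi$ is unsatisfiable.* We show that the opponent survives $T$ moves of the free discussion. He doubts all negative claims. This is safe, because he concedes only grounded claims, and these support no negative claim.

For positive claims, he maintains a layer $i\ge2$, a set $S$ of variables, and a two-valued assignment $\sigma$ to the layers $i,\dots,H$, such that:

1. on these layers, conceded arguments are true and doubted arguments are false under $\sigma$;
2. $z_i$ is true exactly when $z\in S$, and every false argument other than the variable copies in layer $i$ has a false acceptance condition under $\sigma$;
3. below layer $i$, no argument is doubted, and $z_j$ is conceded only if $z\in S$.

He has not lost while these conditions hold. A false $z_i$ has the unconceded parent $z_{i-1}$, and all other doubted arguments are covered by conditions 1 and 2. Initially $i=H$, $S=\emptyset$, and the whole of layer $H$ is false.

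When an argument $y$ is put forward, let $S'=S\cup\{z\}$ if $y$ is a copy of a variable $z$, and $S'=S$ otherwise. Let $i'<i$ be the largest layer with no conceded gate. He extends $\sigma$ as follows.

- In the layers strictly between $i'$ and $i$, all gates are true, and a variable copy is true exactly when its variable is in $S$.
- In layer $i'$, he uses the evaluation of $G$ on $S'$.

Since $|S'|\le T$, the gate $o_{i'}$ is false, so every variable copy in layer $i'+1$ has a false condition. For $i'+1<j\le i$, a false $z_j$ has the false parent $z_{j-1}$. Earlier concessions agree with the extension. He answers according to $\sigma$ if it is defined on $y$, and concedes otherwise. Conditions 1–3 now hold for $i'$ and $S'$.

Each move lowers $i$ by at most one plus the number of layers passed over. Each such layer contains a conceded gate and is passed over only once. So $i$ falls by at most $2T$ in $T$ moves, and a suitable $i'\ge2$ always exists. ∎

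**Corollary 1.** Unless P = NP, no polynomial-time algorithm finds, for every ADF and grounded claim, a justification whose discussion length is bounded by a fixed polynomial in the minimum over all justifications.

*Proof.* Apply Theorem 1 to the output $J$ of such an algorithm. This gives an upper bound on $\mathrm{len}(D,\gamma)$ that is polynomial in $\mathrm{len}(J)$, by Lemma 1. For large enough $e$, comparing this bound with $k^e$ distinguishes the two cases of Theorem 3. ∎

## 4 Conclusion

Finding a short discussion for a grounded claim involves choosing supports and deciding how to present them. The first task is NP-hard even with any polynomial loss. The second is PSPACE-hard to solve exactly, but maximum-flow computations solve it with a cubic loss, up to logarithmic factors. The same algorithm approximates the black, black-white and reversible pebbling numbers of arbitrary rooted acyclic graphs.

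Several questions remain. The three factors of $k$ in Theorem 1 come from the number of rounds, the number of concessions that a route must avoid, and the number of copies of a vertex in the flow network. We do not know whether any of them can be removed, or whether a polylogarithmic ratio is possible. The exponent six for black pebbling comes from passing through discussions, and a direct argument may lower it. Finally, it would be useful to identify classes of ADFs in which a good justification can be chosen efficiently.
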